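# The Price of Averaging in Performance Improvement Bounds for Lipschitz Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein bounds for Lipschitz Configurable Markov Decision Processes average the size of an update over the states visited by the current policy-configuration pair, but they require the *new* pair to be stable. We determine what happens when stability is required of the *current* pair instead. If its state distribution is doubling with dimension $d$, a linear bound survives, and its constant grows from the horizon $H$ to $H^{d+1}$. Our main result is an example showing that this growth is unavoidable, even when the state distribution is uniform, and whichever distribution is fixed in advance for averaging. We also show that the doubling condition is necessary, and we derive performance improvement bounds with matching examples.

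## 1 Introduction

In a *Configurable Markov Decision Process* (Conf-MDP, Metelli et al., 2018), the transition model, called the *configuration*, can be modified together with the policy. Safe learning in this model rests on estimates of how far the state distribution moves when the current pair $(\pi,p)$ is replaced by a new pair $(\pi',p')$. For Lipschitz Conf-MDPs, Metelli (2024, Section 4.1) proves that

$$
\mathcal W(\mu',\mu)\le \frac{\gamma}{1-\gamma L'}\int e\,\mathrm d\mu\qquad\text{if }\gamma L'<1. \tag{1}
$$

Here $\mu$ and $\mu'$ are the two $\gamma$-discounted stationary distributions, $e(s)$ is the Wasserstein distance between the two next-state distributions at $s$, and $L'=L_{p'}(1+L_{\pi'})$ is a Lipschitz constant of the new dynamics.

The merit of (1) is that $e$ is averaged under $\mu$, from which we can sample. Its weakness is the *stability* condition $\gamma L'<1$. When $L_{p'}=1$, it admits only policies with $L_{\pi'}<(1-\gamma)/\gamma$, however well behaved the current pair is. Bounds based on the supremum of $e$ have no such restriction, since stability of the current pair is enough for them (Asadi et al., 2018).

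In this paper, we ask whether (1) can be improved so as to keep the average and assume stability of the current pair only. Let $L$ be a Lipschitz constant of the current dynamics, with $\gamma L<1$, and let $H=1/(1-\gamma L)$. We show that the improvement is possible when $\mu$ is *doubling*, for instance when it has a density bounded above and below on a $d$-dimensional cube. If $e$ is $\lambda$-Lipschitz and is measured in $L^q(\mu)$, the best constant is

$$
H\,(\lambda H)^{d/q},
$$

up to a factor $2^{O(d)}$, for $L,\lambda\le1$ and $\lambda H$ above a universal constant. For fixed $\lambda$, the average in (1) therefore costs $H^{d+1}$ and the root mean square costs $H^{d/2+1}$, while the supremum costs $H$. The lower bound is our main contribution. It exhibits a policy that differs very little from the current one on average, yet gathers the states along a tree and carries them far away.

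After the preliminaries (Section 2), we state our assumptions in Section 3. Section 4 contains the upper bound, the lower bound, the results for weaker forms of coverage, and the comparison with earlier work. Section 5 transfers the upper and lower bounds to the performance improvement.

## 2 Preliminaries

This section fixes the notation for metric spaces (Section 2.1) and for Conf-MDPs (Section 2.2).

### 2.1 Mathematical Background

**Notation.** State and action spaces are compact metric spaces, and products carry the sum of the distances. We write $B(x,R)$ for an open ball and $\|f\|_{q,\nu}=(\int|f|^q\,\mathrm d\nu)^{1/q}$, where $q\in[1,\infty)$ throughout. On $\mathbb R^d$, $|\cdot|$ is the maximum norm unless stated otherwise. The *radius* of a cube is half its side.

**Lipschitz Continuity and Wasserstein Distance.** A map is $K$-LC if it is Lipschitz with constant $K$, and $\|f\|_L$ is the least such constant. Probability measures are compared by

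$$
\mathcal W(\nu,\nu')=\sup_{\|f\|_L\le1}\int f\,\mathrm d(\nu-\nu').
$$

A $K$-LC kernel $P$ satisfies $\|Pf\|_L\le K\|f\|_L$, and hence $\mathcal W(\nu P,\nu'P)\le K\,\mathcal W(\nu,\nu')$. For a function of two variables, changing one argument at a time gives

$$
\Big\|x\mapsto\int P(\mathrm dy|x)f(x,y)\Big\|_L\le(1+K)\|f\|_L. \tag{2}
$$

**Lipschitz Envelope.** For $\eta>0$, the Pasch–Hausdorff envelope of $f$ is $f^\eta(x)=\sup_y\{f(y)-\eta\operatorname{dist}(x,y)\}$. It is $\eta$-LC and dominates $f$. It equals $f$ when $f$ is $\eta$-LC.

### 2.2 Configurable Markov Decision Processes

A Conf-MDP consists of a state space $\mathcal S$, an action space $\mathcal A$, a reward $r(s,a,s')$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$. A policy $\pi(\cdot|s)$ and a configuration $p(\cdot|s,a)$ induce the state kernel $P(\cdot|s)=\int\pi(\mathrm da|s)p(\cdot|s,a)$ and the $\gamma$-discounted stationary distribution

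$$
\mu=(1-\gamma)\rho+\gamma\mu P=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P^t .
$$

The value function is $V$, and the expected return is $J=\int V\,\mathrm d\rho$. Primed symbols refer to the new pair $(\pi',p')$. The *discrepancy* between the pairs is

$$
e(s)=\mathcal W\big(P'(\cdot|s),P(\cdot|s)\big).
$$

**Relative Advantage.** With $U(s,a,s')=r(s,a,s')+\gamma V(s')$, define

$$
A(s)=\int\pi'(\mathrm da|s)\,p'(\mathrm ds'|s,a)\,U(s,a,s')-V(s),\qquad \mathbb A=\int A\,\mathrm d\mu .
$$

The performance difference lemma (Kakade and Langford, 2002; Metelli et al., 2018, Theorem 3.1) states that

$$
(1-\gamma)(J'-J)=\int A\,\mathrm d\mu'. \tag{3}
$$

## 3 Stability and Coverage

In this section, we state the assumptions and use them to pass from averages under $\mu'$ to averages under $\mu$.

The reward, policies, and configurations are always LC, with constants $L_r,L_\pi,L_{\pi'},L_p,L_{p'}$. We denote by $L$ and $L'$ Lipschitz constants of $P$ and $P'$. By (2), one may take $L=L_p(1+L_\pi)$ and $L'=L_{p'}(1+L_{\pi'})$. The triangle inequality gives $\|e\|_L\le L+L'$.

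**Assumption 1 (Stable Current Pair).** It holds that $\gamma L<1$. We set $H=1/(1-\gamma L)$.

**Assumption 2 (Doubling).** The distribution $\mu$ is $(C,d)$-*doubling*, that is,

$$
\mu(B(s,R_2))\le C\,(R_2/R_1)^d\,\mu(B(s,R_1))\qquad\forall s\in\mathcal S,\ 0<R_1\le R_2 .
$$

The uniform distribution on a convex body in $\mathbb R^d$, or on $(\mathbb R/N\mathbb Z)^d$, is $(1,d)$-doubling. A density between two positive constants gives $(C,d)$-doubling, where $C$ is their ratio. Neither assumption involves the new pair. In particular, $\gamma L'$ may exceed $1$, and $\mu'$ need not have a density with respect to $\mu$.

For an LC function $f$, we abbreviate

$$
\kappa(f)=\big(C\,(1+6H\|f\|_L)^d\big)^{1/q}.
$$

**Lemma 3.1.** *Under Assumption 1,*

$$
\mathcal W(\mu',\mu)\le\gamma H\int e\,\mathrm d\mu'. \tag{4}
$$

*Under Assumptions 1 and 2, every LC function $f\ge e$ satisfies*

$$
\int f\,\mathrm d\mu'\le2\kappa(f)\,\|f\|_{q,\mu}. \tag{5}
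$$

*Proof.* Inequality (4) is (1) with the pairs exchanged. Indeed, the identity $\mu'-\mu=\gamma(\mu'-\mu)P+\gamma\mu'(P'-P)$ gives $\mathcal W(\mu',\mu)\le\gamma L\,\mathcal W(\mu',\mu)+\gamma\int e\,\mathrm d\mu'$.

Let $\eta=1/(2H)$. By (4) and $e\le f$,

$$
\int f\,\mathrm d\mu'\le\int f^\eta\,\mathrm d\mu'\le\int f^\eta\,\mathrm d\mu+\eta\,\mathcal W(\mu',\mu)\le\int f^\eta\,\mathrm d\mu+\frac12\int f\,\mathrm d\mu' .
$$

Hence $\int f\,\mathrm d\mu'\le2\|f^\eta\|_{q,\mu}$, and Lemma B.1 gives (5). ∎

## 4 Bounds on the $\gamma$-discounted Stationary Distribution

We first remove the stability condition on the new pair (Section 4.1) and prove that the resulting constant has the right order (Section 4.2). We then examine what is lost without doubling (Section 4.3) and compare with the literature (Section 4.4).

### 4.1 Upper Bound

**Theorem 4.1 (Upper Bound).** *Under Assumptions 1 and 2,*

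$$
\mathcal W(\mu',\mu)\le2\gamma H\,C^{1/q}\big(1+6H\|e\|_L\big)^{d/q}\,\|e\|_{q,\mu}.
$$

*Proof.* Combine (4) with (5) for $f=e$. ∎

Thus, the dependence on the average discrepancy remains linear for every finite $L'$. The extra factor appears because the proof allows $\mu'$ to concentrate on the narrow peaks of $e$. One might expect this to be wasteful, since producing such a concentration from a uniform distribution should itself require a large average discrepancy. The next section shows that it does not.

### 4.2 Lower Bound

**Theorem 4.2 (Lower Bound).** *Let $d\ge1$ be an integer, $\gamma\in(0,1)$, and $L,\lambda\in(0,1]$. Suppose that $H=1/(1-\gamma L)$ satisfies $\lambda H\ge2^{18}$. There exist a torus $\mathcal S=(\mathbb R/N\mathbb Z)^d$, an $L$-LC configuration $p$, and a constant policy $\pi$, with $\rho$ and $\mu$ uniform, for which the following holds.*

*For every probability measure $\nu$ on $\mathcal S$, there is a deterministic $\lambda$-LC policy $\pi'$ such that the new pair $(\pi',p)$ satisfies $\|e\|_L\le\lambda$ and*

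$$
\|e\|_{q,\nu}\le\big\|\mathcal W(\pi',\pi)\big\|_{q,\nu}\le\frac8H\Big(\frac{120}{\lambda H}\Big)^{d/q},
\qquad\text{while}\qquad
\mathcal W(\mu',\mu)\ge2^{-23d}.
$$

The idea is as follows. To travel a unit distance in $H$ steps, mass must move at speed $1/H$. If the mass is already concentrated, a $\lambda$-LC policy can provide this speed by acting on a cube of radius about $1/(\lambda H)$, whose volume is about $(\lambda H)^{-d}$. We concentrate the mass in the same way, recursively, allotting less time to finer scales. With a suitable schedule, both the total time and the total cost are dominated by the coarsest scale.

**Lemma 4.3 (Gathering).** *Let $m\ge1$ and $k\ge2$ be integers, and set $b=2^k$ and $T=4dmb$. Let $Q=[0,1]^d$ have center $o$. There exist a set $E\subset Q$ of volume $2^{-d}$ and vector fields $v_0,\dots,v_{T-1}:Q\to\mathbb R^d$ such that:*

1. *each $v_i$ is $(5/m)$-LC, vanishes on $\partial Q$, and satisfies $|v_i|\le1/2$;*
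2. *if $x_0\in E$ and $x_{i+1}=x_i+v_i(x_i)$, then every $x_i$ is interior to $Q$, and $|x_T-o|\le1/(2b)$;*
3. *$\displaystyle\sum_{i<T}\int_Q|v_i|^q\,\mathrm dx\le2\,(mb)^{1-q}\Big(\frac5{2b}\Big)^d$.*

*Proof.* **Schedule.** A *cell of level $j$* is a closed dyadic subcube of $Q$ of side $2^{-j}$. Its radius is $h_j=2^{-j-1}$. Let $\ell=2d(k-1)$ and

$$
b_j=2^{\,k-\lfloor j/(2d)\rfloor},\qquad 0\le j\le\ell .
$$

Then $b_0=b$, $b_\ell=2$, and

$$
b_{j+1}\le b_j\le2b_{j+1},\qquad b_j\ge b\,2^{-j/(2d)},\qquad\sum_{j<\ell}b_j\le4db. \tag{6}
$$

Let $E_j$ be the union of the closed cubes of radius $h_j/b_j$ concentric with the cells of level $j$. The set $E=E_\ell$ has volume $2^{-d}$, and $E_0$ is the cube of radius $1/(2b)$ around $o$.

We run stages $j=\ell-1,\dots,0$ in this order. Stage $j$ will map $E_{j+1}$ into $E_j$ in fewer than $mb_j$ steps. By (6), the stages take at most $T$ steps, and we append zero fields to reach exactly $T$.

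**One stage.** Fix $j$, and write $h=h_j$ and $M=mb_j$. We work in each cell of level $j$ separately, with the origin at its center. Let $G$ be the part of $E_{j+1}$ in the cell. It consists of $2^d$ cubes whose centers have norm $h/2$ and whose radius is

$$
\frac h{2b_{j+1}}\le\min\Big\{\frac h4,\frac h{b_j}\Big\}.
$$

In particular, $|x|\le3h/4$ on $G$. Set $G_n=(n/M)\,G$ and $w=h/(4b_j)=mh/(4M)$. For $n=M,M-1,\dots,m+1$, in this order, we apply the field

$$
v(x)=-\chi(x)\,\frac xn,\qquad\text{where}\quad\chi(x)=\Big(1-\frac{\operatorname{dist}(x,G_n)}w\Big)_+ .
$$

If $x\in G_n$, then $x+v(x)=\frac{n-1}nx\in G_{n-1}$. The stage therefore carries $G=G_M$, within the interior of the cell, onto $G_m=G/b_j\subset E_j$. This proves property 2.

**Regularity.** If $\chi(y)>0$, then

$$
|y|<\frac{3nh}{4M}+\frac{mh}{4M}\le\frac{nh}M\le h .
$$

Hence $v$ vanishes on the boundary of the cell, and $|v|\le h/M$. For such a $y$ and any $x$,

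$$
|v(x)-v(y)|\le\chi(x)\frac{|x-y|}n+|\chi(x)-\chi(y)|\frac{|y|}n\le\Big(\frac1n+\frac h{Mw}\Big)|x-y|\le\frac5m|x-y| .
$$

If $\chi(x)=\chi(y)=0$, the left-hand side is zero. So $v$ is $(5/m)$-LC in each cell. The fields of different cells agree on common faces, and cutting a segment at those faces extends the bound to $Q$. This proves property 1.

**Cost.** In each cell, $v$ is supported on $2^d$ cubes of radius at most $h/b_j+w=5h/(4b_j)$. These fill at most a fraction $(5/(2b_j))^d$ of the cell. Consequently,

$$
\sum_{i<T}\int_Q|v_i|^q\,\mathrm dx\le\sum_{j<\ell}mb_j\Big(\frac{h_j}{mb_j}\Big)^q\Big(\frac5{2b_j}\Big)^d=m^{1-q}\Big(\frac52\Big)^d\sum_{j<\ell}h_j^q\,b_j^{-(q+d-1)} .
$$

Since $q+d-1\le qd$, (6) gives $b_j^{-(q+d-1)}\le b^{-(q+d-1)}2^{jq/2}$. Finally,

$$
\sum_{j\ge0}h_j^q\,2^{jq/2}=2^{-q}\sum_{j\ge0}2^{-jq/2}\le\frac1{2(1-2^{-1/2})}<2,
$$

which proves property 3. ∎

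These fields depend on time. To obtain a stationary policy, we lay them out along the orbits of the current dynamics.

*Proof of Theorem 4.2.* **Parameters.** Let $m=\lceil5/\lambda\rceil\le6/\lambda$, and let $b$ be the power of two with $H/8<mb\le H/4$. Then

$$
b>\frac{\lambda H}{48}>2^{12},\qquad\frac{dH}2<T=4dmb\le dH .
$$

Take $E$ and $v_0,\dots,v_{T-1}$ from Lemma 4.3, and put $v_i=0$ for $T\le i<2T$.

**The current pair.** Let $\mathcal S=(\mathbb R/2T\mathbb Z)^d$ and $\mathcal A=[-1,1]^d$, with the distances induced by the maximum norm. Let $\rho$ be uniform and $\tau=(1,0,\dots,0)$. Define

$$
p(\cdot|s,a)=L\,\delta_{s+\tau+a}+(1-L)\rho,\qquad\pi(s)=0 .
$$

Both $p$ and $P$ are $L$-LC. Since $\rho P=\rho$, we have $\mu=\rho$.

**The new policy.** Write a state as $s=z+x$, with $z\in\{0,\dots,2T-1\}^d$ and $x\in[0,1)^d$. We call $z_1$ its *phase* and $x$ its *offset*. Let $\pi'$ play the action

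$$
u(s)=v_{z_1}(x).
$$

The fields vanish on $\partial Q$, so $u$ is $\lambda$-LC on $\mathcal S$. Moreover, $\mathcal W(\pi',\pi)=|u|$ and $e=L|u|$, so $\|e\|_L\le\lambda$. Under $\rho$, phase and offset are independent and uniform. Property 3 and $T\ge mb$ then give

$$
\|u\|_{q,\rho}\le\frac1{mb}\Big(\frac5{2b}\Big)^{d/q}\le\frac8H\Big(\frac{120}{\lambda H}\Big)^{d/q}. \tag{7}
$$

**The new distribution.** Let $\beta=\gamma L=1-1/H$ and $F(s)=s+\tau+u(s)$. Writing $F_\#$ for the push-forward, the equation for $\mu'$ becomes $\mu'=(1-\beta)\rho+\beta F_\#\mu'$. Thus

$$
\mu'=(1-\beta)\sum_{t\ge0}\beta^t(F^t)_\#\rho .
$$

Let $Z$ be the set of states whose offset lies within $1/(2b)$ of $o$. The states with phase in $[T,2T)$ and offset in $E$ have $\rho$-measure $2^{-d-1}$. Under $F$, each of them reaches phase $0$ within $T$ steps, with its offset unchanged. By property 2, it is in $Z$ after $T$ further steps, and it remains there during the phases $T,\dots,2T-1$. Hence it spends at least $T$ of the first $3T$ time steps in $Z$. Since $\beta^H\ge1/4$,

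$$
\mu'(Z)\ge2^{-d-1}(1-\beta)\,T\,\beta^{3T}\ge2^{-d-1}\cdot\tfrac12\cdot4^{-3d}\ge2^{-9d}.
$$

Let $\theta=2^{-12}$ and $g(s)=(\theta-|x-o|)_+$, where $x$ is the offset of $s$. This function is nonnegative and $1$-LC, and it is at least $\theta/2$ on $Z$. On the other hand, $\int g\,\mathrm d\mu\le\theta(2\theta)^d\le\frac\theta42^{-9d}$. Therefore

$$
\mathcal W(\mu',\mu)\ge\Delta:=\int g\,\mathrm d(\mu'-\mu)\ge\frac\theta4\,2^{-9d}\ge2^{-23d}. \tag{8}
$$

**Other averaging distributions.** The current pair and $\rho$ are invariant under translations of the torus. Hence (8) still holds when $u$ and $g$ are replaced by $u(\cdot-y)$ and $g(\cdot-y)$, for any $y\in\mathcal S$. By Fubini's theorem,

$$
\int\|u(\cdot-y)\|_{q,\nu}^q\,\rho(\mathrm dy)=\|u\|_{q,\rho}^q .
$$

Some translate therefore satisfies the bound (7) with $\nu$ in place of $\rho$. ∎

Taking $\nu=\mu$ and comparing with Theorem 4.1 identifies the best constant.

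**Corollary 4.4.** *Let $d,\gamma,L,\lambda$ be as in Theorem 4.2. Let $K^*$ be the least constant such that $\mathcal W(\mu',\mu)\le K^*\|e\|_{q,\mu}$ whenever $P$ is $L$-LC, $\mu$ is $(1,d)$-doubling, and $\|e\|_L\le\lambda$. Then*

$$
2^{-33d}\,H(\lambda H)^{d/q}\le K^*\le14^d\,H(\lambda H)^{d/q}.
$$

We have not tried to optimize the numerical constants. Three features of the example deserve mention. First, it can be read as a change of configuration alone, by keeping a single action and setting $p'=P'$, which is $L(1+\lambda)$-LC. Second, it covers deterministic linear dynamics ($L=1$) as well as strictly contracting ones ($L<1$). Third, the size of the torus is immaterial, because rescaling it to side $1$ leaves the ratio $\mathcal W(\mu',\mu)/\|e\|_{q,\nu}$ unchanged.

### 4.3 Bounds without Doubling

The next theorem shows that doubling is the exact requirement for a linear bound as soon as the condition in (1) fails. The proofs of this section are in Appendix A.

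**Theorem 4.5 (Necessity of Doubling).** *Let $\mathcal S$ be a compact convex subset of a Euclidean space, let $\rho$ be any distribution on it, and let $P(\cdot|s)=\delta_s$, so that $\mu=\rho$. Let $\lambda\in(0,1]$ satisfy $\gamma(1+\lambda)\ge1$. The following are equivalent:*

1. *there is $K<\infty$ such that $\mathcal W(\mu',\mu)\le K\|e\|_{1,\mu}$ for all $(1+\lambda)$-LC kernels $P'$;*
2. *$\mu$ is $(C,d)$-doubling for some $C$ and $d$.*

A common alternative is to require only that the *initial* distribution covers the state space. This is not enough for a linear bound, and it leads to a dimension-dependent exponent.

**Proposition 4.6.** *Let $\gamma L<1<\gamma L'$ and $\alpha=\log(1/\gamma)/\log L'\in(0,1)$. Suppose that $\rho(B(s,R))\ge c_0R^d$ for some $c_0>0$, all $s\in\mathcal S$, and all $R\le\operatorname{diam}\mathcal S$. Then*

$$
\mathcal W(\mu',\mu)\le c_1\,\|e\|_{1,\mu}^{(1+\alpha d)/(1+d)},
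$$

*where $c_1$ depends only on $\gamma,L,L',c_0,d$. No larger exponent is valid, even when $L=0$ and $\rho$ is uniform on $[0,1]^d$.*

### 4.4 Comparison with Existing Bounds

The closest earlier results are (1) and those of Maran et al. (2023). For a change of policy with $\gamma L'>1$, the latter bound the loss in return by any power below $\alpha$ of the average distance between the policies. They also show that the exponent $\alpha$ cannot be exceeded in general. Their results assume no coverage. For a stable current pair, Proposition 4.6 raises the exponent to $(1+\alpha d)/(1+d)$ under initial coverage, and Theorem 4.1 raises it to $1$ under doubling.

Pirotta et al. (2015) and Asadi et al. (2018) use the supremum of the discrepancy, and Rudolf and Schweizer (2018) use a weighted supremum. The supremum corresponds to the limit $q\to\infty$, in which the dimension disappears from Theorem 4.1. Dann et al. (2026, Corollary 7) use an average, but they assume a coverage coefficient and Lipschitz value functions in the modified model.

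In imitation learning, classification errors compound quadratically in the horizon (Ross and Bagnell, 2010), whereas errors in continuous actions can compound exponentially despite stable dynamics (Simchowitz et al., 2025). Our results identify an intermediate regime, in which the compounding is polynomial and its degree is set by the dimension. We are not aware of an earlier upper or lower bound of this form.

Several ingredients come from other areas. The use of the envelope in Lemma 3.1 is the weak duality of Wasserstein distributionally robust optimization (Blanchet and Murthy, 2019). Lemma B.1 uses the covering argument behind the Hardy–Littlewood maximal inequality (Heinonen, 2001). Dyadic trees are standard in branched transport (Xia, 2003). The idea of compressing mass in order to move it cheaply underlies the vanishing geodesic distance of Michor and Mumford (2005). Lemma 4.3 combines these last two ideas under a fixed time budget and a fixed Lipschitz constant.

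## 5 Bounds on the Performance Improvement

Metelli (2024, Section 6) derives a coupled and a decoupled performance improvement bound from (1). In this section, we give a counterpart of each that allows the new pair to be unstable, and we show that both need the factor $(\lambda H)^{d/q}$.

### 5.1 Coupled Bound

**Theorem 5.1 (Coupled Bound).** *Under Assumptions 1 and 2,*

$$
J'-J\ge\frac{\mathbb A}{1-\gamma}-\frac K{1-\gamma}\,\|A\|_L\,\|e\|_{q,\mu}\qquad\text{with }K=2\gamma H\kappa(e).
$$

*Conversely, for $d,\gamma,L,\lambda$ as in Theorem 4.2, there is an instance with uniform $\mu$, $\|e\|_L\le\lambda$, $\mathbb A>0$, and $J'<J$, on which the inequality requires $K\ge2^{-33d}H(\lambda H)^{d/q}$.*

*Proof.* By (3), $(1-\gamma)(J'-J)-\mathbb A=\int A\,\mathrm d(\mu'-\mu)\ge-\|A\|_L\,\mathcal W(\mu',\mu)$. Theorem 4.1 gives the first claim.

For the converse, take the example of Theorem 4.2 with $\nu=\mu$. Add an action coordinate $a_0\in[-1,1]$ that does not affect the transitions, keep the maximum norm on actions, and let $r=a_0$. The current policy plays $a_0=0$. The new policy plays $a_0=\lambda(\bar g-g(s))$, where $\bar g=\frac12\int g\,\mathrm d(\mu+\mu')$, and it is still $\lambda$-LC.

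The quantities $e$, $\mu$, and $\mu'$ are unchanged, while $V=0$ and $A=\lambda(\bar g-g)$. Hence

$$
\|A\|_L=\lambda,\qquad\mathbb A=\frac{\lambda\Delta}2,\qquad(1-\gamma)(J'-J)=-\frac{\lambda\Delta}2 .
$$

The inequality thus requires $K\|e\|_{q,\mu}\ge\Delta$, and (7) and (8) complete the proof. ∎

### 5.2 Decoupled Bound

To separate the contributions of the configuration and the policy, let

$$
D(s)=\int\pi(\mathrm da|s)\,\mathcal W\big(p'(\cdot|s,a),p(\cdot|s,a)\big)+(1+L_{p'})\,\mathcal W\big(\pi'(\cdot|s),\pi(\cdot|s)\big).
$$

By (2) and the triangle inequality, $\|D\|_L\le(1+L_\pi)(L_p+L_{p'})+(1+L_{p'})(L_\pi+L_{\pi'})$.

**Theorem 5.2 (Decoupled Bound).** *Let $L_U=L_r\big(1+(1+L_p)(1+L_\pi)H\big)$. Under Assumptions 1 and 2,*

$$
J'-J\ge\frac{\mathbb A}{1-\gamma}-\frac K{1-\gamma}\,\|D\|_{q,\mu}\qquad\text{with }K=3L_U\kappa(D).
$$

*Conversely, if $\lambda H\ge2^{34}$, the example of Theorem 4.2 with $\nu=\mu$ admits a $1$-LC reward for which the inequality requires $K\ge2^{-35d}H(\lambda H)^{d/q}$.*

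The proof is in Appendix A. In the example, $L_U\le3H$ and $\|D\|_L\le2\lambda$, so the two values of $K$ agree up to a factor $2^{O(d)}$. Since this penalty dominates the advantage, the decoupled bound limits the possible loss rather than certifying a gain. For $L=1$ and fixed $d$ and $\lambda$, the worst-case loss per unit of average distance between the policies has order $(1-\gamma)^{-(d+2)}$.

## 6 Conclusions

We have shown that the stability condition in the averaged Wasserstein bounds for Conf-MDPs can be moved from the new pair to the current one. Doing so requires a doubling state distribution and multiplies the constant by $(\lambda H)^{d/q}$. No averaging distribution chosen before the update avoids this factor.

Our lower bounds cover $L\le1$ and $\lambda\le1$, and we have not treated larger values. The sharp dependence on $L'-L$ for general changes of configuration also remains open, because $\|e\|_L$ need not be small when $L'$ is close to $L$.

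## A Omitted Proofs

**Proof of Theorem 4.5.** Statement 2 implies statement 1 by Theorem 4.1, since $\|e\|_L\le2+\lambda$.

For the converse, let $|\cdot|$ be the Euclidean norm. Fix $x\in\mathcal S$ and $R>0$, and define

$$
w(s)=\Big(1-\frac{|s-x|}R\Big)_+,\qquad F(s)=s-\lambda\,w(s)(s-x),\qquad P'(\cdot|s)=\delta_{F(s)} .
$$

By convexity, $F$ maps $\mathcal S$ into itself. The map $s\mapsto w(s)(s-x)$ is continuous and vanishes outside $B(x,R)$. Inside the ball, its Jacobian is symmetric with eigenvalues in $\{w,2w-1\}\subset[-1,1]$. Hence $P'$ is $(1+\lambda)$-LC.

We have $e\le\lambda Rw$ and $w\circ F=\psi\circ w$, where $\psi(y)=y+\lambda y(1-y)$. Let

$$
\Phi(y)=(1-\gamma)\sum_{t\ge0}\gamma^t\psi^{\circ t}(y),\qquad y\in[0,1],
$$

so that $\int w\,\mathrm d\mu'=\int\Phi(w)\,\mathrm d\mu$. Testing statement 1 with the $1$-LC function $Rw$ gives

$$
\int\Phi(w)\,\mathrm d\mu\le(1+K\lambda)\int w\,\mathrm d\mu. \tag{9}
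$$

By Fatou's lemma, $\liminf_{y\downarrow0}\Phi(y)/y\ge(1-\gamma)\sum_t\gamma^t(1+\lambda)^t=\infty$. Thus there is $\xi\in(0,1)$, independent of $x$ and $R$, such that $\Phi(y)\ge2(1+K\lambda)y$ on $[0,\xi]$. By (9), the set $\{w\le\xi\}$ contributes at most half of $\int w\,\mathrm d\mu$. Therefore

$$
\frac\xi2\,\mu\{w>\xi/2\}\le\int w\,\mathrm d\mu\le2\,\mu\{w>\xi\}.
$$

The two sets are the balls around $x$ of radii $(1-\xi/2)R$ and $(1-\xi)R$. So enlarging any ball by the factor $\sigma=(1-\xi/2)/(1-\xi)>1$ multiplies its measure by at most $4/\xi$. Iterating, $\mu$ is doubling with $C=4/\xi$ and $d=\log_\sigma(4/\xi)$. ∎

**Proof of Proposition 4.6.** We write $\lesssim$ for inequality up to a factor depending only on $\gamma,L,L',c_0,d$.

*Upper bound.* Let $\varepsilon=\|e\|_{1,\mu}$, $M=\max e$, and $\Lambda=L+L'>1$. We may assume $M>0$. We have $\varepsilon\le M\le\operatorname{diam}\mathcal S$, and $e\ge M/2$ on a ball of radius $M/(2\Lambda)$. Since $\mu\ge(1-\gamma)\rho$, it follows that $M^{1+d}\lesssim\varepsilon$.

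Let $\varepsilon_t=\int e\,\mathrm d(\rho P^t)$ and $W_t=\mathcal W(\rho P'^{\,t},\rho P^t)$. Then $W_0=0$ and $W_{t+1}\le L'W_t+\varepsilon_t$. Because $1/L'<\gamma$,

$$
W_t\le(L')^t\sum_{i\ge0}\gamma^i\varepsilon_i=\frac{(L')^t\varepsilon}{1-\gamma}.
$$

Moreover, $\int e\,\mathrm d(\rho P'^{\,t})\le\varepsilon_t+\min\{M,\Lambda W_t\}$. By (4),

$$
\mathcal W(\mu',\mu)\lesssim\varepsilon+\sum_{t\ge0}\gamma^t\min\{M,(L')^t\varepsilon\}.
$$

Split the sum at $t^*=\log(M/\varepsilon)/\log L'$. Its terms increase geometrically before $t^*$ and decrease geometrically afterwards. The right-hand side is therefore

$$
\lesssim\gamma^{t^*}M=M^{1-\alpha}\varepsilon^\alpha\lesssim\varepsilon^{(1+\alpha d)/(1+d)}.
$$

*Lower bound.* Let $\rho$ be uniform on $[0,1]^d$, let $\tau=(1,0,\dots,0)$, and let $R\in(0,1/4]$. Define

$$
P(\cdot|s)=\delta_0,\qquad P'(\cdot|s)=\delta_{\phi(|s|)\tau},\qquad\phi(y)=\min\{R^{d+1}+L'y,\ (2R-L'y)_+\}.
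$$

The kernel $P'$ is $L'$-LC, and $e(s)=\phi(|s|)$. Since $\mu=(1-\gamma)\rho+\gamma\delta_0$, we have $\varepsilon\le(2R)^{d+1}+R^{d+1}$.

With probability at least $1/2$, the initial state has norm at least $2R$. Under $P'$, such a state is at $0$ at time $1$ and has norm $R^{d+1}$ at time $2$. Its norm is then multiplied by at least $L'$ per step until it exceeds $R/(2L')$. This happens at a time $t\le3+d\log(1/R)/\log L'$, for which $\gamma^t\ge\gamma^3R^{\alpha d}$. Under $P$, the state is $0$ at all positive times. Testing with $s\mapsto|s|$ gives $\mathcal W(\mu',\mu)\gtrsim R^{1+\alpha d}$. Letting $R\to0$ excludes every larger exponent. ∎

**Proof of Theorem 5.2.** *Upper bound.* Applying (2) twice, the expected one-step reward of the current pair is $L_r(1+L_p)(1+L_\pi)$-LC. Since $P$ is $L$-LC, we get $\|V\|_L\le L_r(1+L_p)(1+L_\pi)H$, and so $\|U\|_L\le L_U$.

Let $h(s,a)=\int p'(\mathrm ds'|s,a)U(s,a,s')$, which is $(1+L_{p'})L_U$-LC by (2). We can write

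$$
A(s)=\int(\pi'-\pi)(\mathrm da|s)\,h(s,a)+\int\pi(\mathrm da|s)\int(p'-p)(\mathrm ds'|s,a)\,U(s,a,s') .
$$

It follows that $|A|\le L_UD$. The same decomposition, with a $1$-LC function of $s'$ in place of $U$, gives $e\le D$. By (3), (5), and $\kappa(D)\ge1$,

$$
\big|(1-\gamma)(J'-J)-\mathbb A\big|\le L_U\int D\,\mathrm d(\mu'+\mu)\le3L_U\,\kappa(D)\,\|D\|_{q,\mu}.
$$

*Lower bound.* In the example of Theorem 4.2, let $r(s,a,s')=-g(s)$. Then $(1-\gamma)(J'-J)=-\Delta$. The function $g$ is invariant under translation by $\tau$, so $Pg-Lg$ is constant, and hence $V+Hg$ is constant. This gives

$$
A(s)=-\gamma LH\big(g(s+u(s))-g(s)\big).
$$

The field $u$ does not depend on $q$, so we may use (7) with $q=1$:

$$
|\mathbb A|\le H\|u\|_{1,\mu}\le\Big(\frac{960}{\lambda H}\Big)^d\le2^{-24d}.
$$

By (8), the inequality of the theorem requires $K\|D\|_{q,\mu}\ge\Delta+\mathbb A\ge2^{-24d}$. Since $D=(1+L)|u|\le2|u|$, (7) gives $K\ge2^{-35d}H(\lambda H)^{d/q}$. ∎

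## B Technical Lemma

**Lemma B.1.** *Let $\mu$ be $(C,d)$-doubling, let $f\ge0$ be LC, and let $\eta>0$. Then*

$$
\int(f^\eta)^q\,\mathrm d\mu\le C\Big(1+\frac{3\|f\|_L}\eta\Big)^d\int f^q\,\mathrm d\mu .
$$

*Proof.* Let $\Lambda=\|f\|_L$. If $\Lambda\le\eta$, then $f^\eta=f$, and the claim follows from $C\ge1$.

Otherwise, fix $t\ge0$. For each $y$ with $f(y)>t$, put $R_y=(f(y)-t)/\eta$. By the definition of the envelope, $\{f^\eta>t\}$ is the union of the balls $B(y,R_y)$. By the Lipschitz property, the smaller balls $B(y,\eta R_y/\Lambda)$ lie in $\{f>t\}$.

A compact set $X\subset\{f^\eta>t\}$ is covered by finitely many of the balls $B(y,R_y)$. Selecting them greedily by decreasing radius gives disjoint balls $B(y_i,R_{y_i})$ whose triples cover $X$. The corresponding smaller balls are also disjoint, so

$$
\mu(X)\le\sum_i\mu\big(B(y_i,3R_{y_i})\big)\le C\Big(\frac{3\Lambda}\eta\Big)^d\sum_i\mu\big(B(y_i,\eta R_{y_i}/\Lambda)\big)\le C\Big(\frac{3\Lambda}\eta\Big)^d\mu\{f>t\}.
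$$

By inner regularity, the same bound holds for $\mu\{f^\eta>t\}$. Integrating it against $q\,t^{q-1}\,\mathrm dt$ proves the lemma. ∎
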